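# Private Federated Learning at the Communication Cost of One Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the privacy-communication-performance trade-off of convex empirical risk minimization (ERM) in the multi-message shuffled (MMS) model. There are $n$ clients with convex Lipschitz losses in dimension $d$, and communication is the total number of bits that a client uploads during training. At every excess risk $\alpha$ that central $(\epsilon,\delta)$-differential privacy permits, the optimal budget is $\tilde\Theta(\lceil\min\{d,\,d/(n\alpha^2)\}\rceil)$ bits. This is also the cost of estimating a single mean to accuracy $\alpha$. In particular, the central rate $\tilde O(\sqrt d/(n\epsilon))$ is reached with $\tilde O(d)$ bits per client, whereas SGD with optimal private mean estimation spends $\tilde\Theta(n\epsilon^2)$. Each client in our protocol uploads only polylogarithmically many vectors. The analysis uses the privacy noise to prevent the optimizer from overfitting to the few clients that report.

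## I. Introduction

In federated learning (FL), a server trains a model on data that stays with the clients. The server is not trusted, so everything it sees should satisfy differential privacy (DP) [1]. The clients have weak uplinks, so they should send few bits. Girgis and Diggavi [2] set the goal of finding the fundamental trade-off between privacy, communication and performance for the resulting ERM problem. We find this trade-off for convex Lipschitz losses.

**From mean estimation to optimization:** The usual approach is to optimize one round of training, which is a distributed mean estimation (DME) problem. Private DME is well understood. The central error $\sqrt d/(n\epsilon)$ is attainable with about $\min\{n\epsilon^2,d\}$ bits per client [2], [3]. Training, however, takes many rounds. SGD built on such an estimator uses about $d/(n\alpha^2)$ bits per client in total to reach excess risk $\alpha$. At the central rate this is $n\epsilon^2$ bits, even when $n\epsilon^2\gg d$. The question is whether learning is inherently more expensive than averaging.

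**Privacy framework:** We use the MMS model [4], [5], in which a shuffler removes the link between messages and senders. The server may broadcast between rounds. We make no computational assumptions.

**Contributions:**

- We give an MMS protocol with excess risk $\tilde O(\sqrt d/(n\epsilon))$ in which every client uploads $\tilde O(d)$ bits in total, with certainty (Theorem 1). The losses may be non-smooth and unrelated to each other. Privacy holds even if half of the clients collude with the server.
- Together with two simpler bounds (Theorems 2 and 3), this gives the whole trade-off up to logarithmic factors (Corollary 1). It coincides with the trade-off for one DME.

The table shows the total upload per client at the central rate when $n\epsilon^2\ge d$, omitting logarithms.

| Method | Bits per client | $n=d^2,\ \epsilon=1$ |
|---|---|---|
| SGD with private compressed DME [2], [3], [6] | $n\epsilon^2$ | $d^2$ |
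| Accelerated variance reduction, without privacy [7], [8] | $\epsilon\sqrt{nd}$ | $d^{3/2}$ |
| **Theorem 1** | $d$ | $d$ |
| Lower bound (Theorem 3) | $d$ | $d$ |

The protocol rests on two ideas. First, we use a primal-dual method whose iterates move slowly at every dyadic time scale. Clients report changes in their subgradients at each scale, with probability proportional to the size of the change, so they rarely report. The resulting sampling error is too large for the usual variance analysis.

Second, the sampling error has mean zero, so it does harm only through its correlation with later iterates. The privacy noise hides each report and makes this correlation small. Convexity of the individual losses then bounds what remains by the movement of the iterates.

### A. Related Work

*Private DME:* Optimal MMS schemes are given in [2], [3], and message lower bounds in [9]. We use the secure summation of Ishai et al. [10], as analyzed in [11]. Letting a few random clients supply the noise goes back to [12], and Poisson noise messages appear in [13].

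*Private optimization in the shuffled model:* Central rates for convex losses are attained in [6], [14], [15], by protocols whose total upload per client grows polynomially with $n$. Salgia et al. [16] use a cutting-plane method with $\tilde O(d^2)$ bits per client, without a shuffler. They also give an $\Omega(d^2)$ lower bound. It concerns a stochastic model in which the sample losses need not be convex, and does not apply here.

*Optimization techniques:* Without privacy, $\tilde O(n+\sqrt n/\alpha)$ proximal calls suffice for Lipschitz finite sums, and this is optimal for small $\alpha$ in high dimension [7], [8]. Our iteration modifies that of Chambolle and Pock [17]. Regularization around several past centers appears in [18] and, with dyadic centers, in [19]. The estimator combines the binary tree mechanism [20], tree-structured variance reduction [21], and client sampling by update norm [22]. That privacy limits overfitting is the principle of [23]. To our knowledge, its use to control client-sampling error (Lemma 5) is new, as is Theorem 1.

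**Paper organization:** Sections II and III give the tools and the model. Section IV states the protocol and results, and Section V outlines the main proof. The appendices contain the details.

## II. Preliminaries

### A. Privacy Definitions

**Definition 1** (DP [1]). Two inputs are neighbors if they differ in the data of one client. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in S]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in S]+\delta$ for all neighbors $\mathcal D,\mathcal D'$ and events $S$.

If $\epsilon\le1$, changing each output distribution by $\tau$ in total variation increases $\delta$ by at most $4\tau$.

**Lemma 1** (Composition [24], [25]). Let $\delta'\in(0,1)$.

(a) An adaptive composition of $(\epsilon_q,\delta_q)$-DP mechanisms with $\sum_q\epsilon_q^2\le v$ is $\big(v/2+\sqrt{2v\log(1/\delta')},\ \delta'+\sum_q\delta_q\big)$-DP.

(b) Suppose that, given the past, step $t$ has Rényi divergence of order $\gamma>1$ at most $r_t$ between neighbors. Then the composition is $\big(\sum_tr_t+\log(1/\delta')/(\gamma-1),\ \delta'\big)$-DP.

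### B. Summation by Shuffling

**Lemma 2** ([10]; [11, Lemmas 2.1 and 5.4]). Let $\lambda\ge2$ be an integer. Split each of $m\le2^\lambda$ elements of $\mathbb Z_{2^\lambda}$ into $10\lambda$ uniformly random additive shares, and shuffle all shares. Two lists of $m$ elements with the same sum give distributions within total variation distance $2^{-\lambda}$.

## III. Problem Formulation

Let $\mathcal C$ be a nonempty closed convex subset of the unit ball of $\mathbb R^d$. The local dataset of client $i$ defines a convex $1$-Lipschitz loss $f_i:\mathcal C\to\mathbb R$. The server wants to solve
$$\min_{x\in\mathcal C}\ F(x):=\frac1n\sum_{i=1}^nf_i(x).$$
Let $x^*$ be a minimizer. The *excess risk* of a protocol with output $x_{\rm out}\in\mathcal C$ is the supremum of $\mathbb EF(x_{\rm out})-F(x^*)$ over all such losses.

We extend each loss to $\mathbb R^d$ by
$$f_i(x):=\min_{u\in\mathcal C}\{f_i(u)+\|x-u\|_2\}+\operatorname{dist}(x,\mathcal C).$$
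The extension is convex and $2$-Lipschitz, and projecting onto $\mathcal C$ does not increase it. Hence $x^*$ minimizes $F$ over $\mathbb R^d$.

**MMS model:** In each round the server broadcasts, and each client sends zero or more messages to the shuffler. The server receives the multiset of these messages and does not see who sent them. A protocol is $(\epsilon,\delta)$-DP if the server's entire view is.

**Communication:** Messages are nonempty bit strings that identify the round in which they are sent, so timing carries no free information. A protocol has *budget* $b$ if, in every execution, each client sends at most $b$ bits over all rounds. As in [2], broadcasts are not charged.

Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1/2)$, and
$$\lambda=\big\lceil C_0\log\big(2nd/(\epsilon\delta)\big)\big\rceil$$
for a sufficiently large absolute constant $C_0$. The symbols $C,c$ denote positive absolute constants that do not depend on $C_0$. Tildes hide powers of $\lambda$. A quantity is *negligible* if it is at most $(2nd/(\epsilon\delta))^Ce^{-c\lambda}$.

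## IV. Overview and Main Theoretical Results

### A. Training with $\tilde O(d)$ Bits

The protocol has $T=2^L$ rounds, with parameters
$$T\le\frac{n\epsilon}{\lambda^{11}\sqrt d},\qquad\beta=16\lambda,\qquad\theta=\lambda^{-8},\qquad\sigma=\lambda^{10}/\epsilon.\tag{1}$$
In particular $L+1\le\lambda$. A *sequence* is a list $v=(v_1,\dots,v_T)$ of vectors in $\mathbb R^d$, taken to be zero at all other times.

**Multiscale regularization.** For $0\le\ell\le L$, split the rounds into consecutive *level-$\ell$ blocks* of length $2^\ell$. Let $P_\ell$ replace each entry of a sequence by the average over its level-$\ell$ block. Define
$$(Rv)_t=\sum_{\ell=0}^L2^{-\ell}\big(v_t-(P_\ell v)_{t-2^\ell}\big).$$
This compares $v_t$ with the average of the previous block at every level. It is a positive multiple of $v_t$ minus a combination of earlier entries.

**Queries.** For $r\ge1$, let $\operatorname{low}(r)$ be the largest power of two dividing $r$, and let $r^-=r-\operatorname{low}(r)$. Let $\hat v_r$ be the average of $v$ over $(r^-,r]$, with $\hat v_0=0$. Each query $q$ has a *difference* $\Delta^q(v)$ and a *lifetime* $N_q$. Round $t$ issues:

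- a *fresh query*, with $\Delta^q(v)=v_t-\hat v_{t-1}$ and $N_q=\{t\}$;
- if $t<T$, an *anchor query*, with $\Delta^q(v)=\hat v_t-\hat v_{t^-}$ and $N_q=(t,t+\operatorname{low}(t)]$.

A query is *full* if the subtracted term is $\hat v_0$, and *sampled* otherwise. Client $i$ answers with $\Delta_i^q=\Delta^q(y_i)$, where $y_i$ is its sequence of subgradients. Thus $\|\Delta_i^q\|_2\le4$.

> **Algorithm 1: Answering query $q$.** Let $\sigma_q=\sigma\sqrt{T/|N_q|}$.
>
> 1. Client $i$ sets $p_i^q=1$ if $q$ is full, and $p_i^q=\|\Delta_i^q\|_2/(\theta\sigma_q)$ otherwise. It draws $\xi_i^q\sim\mathrm{Bern}(p_i^q)$ and submits $\Delta_i^q/p_i^q$ if $\xi_i^q=1$.
> 2. Independently, it submits $\mathrm{Poisson}(\lambda/n)$ zero vectors and $\mathrm{Poisson}(\lambda/n)$ independent $\mathcal N(0,\sigma_q^2I_d)$ vectors.
> 3. To submit a vector, it rounds each coordinate without bias to an adjacent multiple of $\eta=1/(nd)$. It splits the corresponding integer into $10\lambda$ shares modulo $2^\lambda$. Each share is sent as a message labeled by $q$ and the coordinate.
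> 4. The server adds the shares of each coordinate, takes the representative in $[-2^{\lambda-1},2^{\lambda-1})$, and multiplies by $\eta$. This gives the answer $A_q\in\mathbb R^d$.

Each client also divides time into its own *stages* $0,1,\dots$, and doubles its regularization in each new stage. This keeps a client whose subgradients change a lot from using more than its share of the uplink. Write $y_i^k$ for $y_i$ with all entries outside stage $k$ set to zero. The norm $\|\cdot\|_H$ is defined in (2) below.

> **Algorithm 2: Training.** All clients start in stage $0$. For $t=1,\dots,T$:
>
> 1. The server broadcasts $\tilde x_t=2x_{t-1}-x_{t-2}$.
> 2. Client $i$, in stage $k$, finds $w_{i,t}$ and $y_{i,t}\in\partial f_i(w_{i,t})$ with $w_{i,t}+2^k\beta(Ry_i^k)_t=\tilde x_t$.
> 3. The queries of round $t$ are answered by Algorithm 1.
> 4. The server sets $g_t=\sum_{q:\,t\in N_q}A_q$ and solves $n\beta(Rx)_t=-g_t$ for $x_t$.
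> 5. If $k<\lambda$ and $\|y_i^k\|_H\ge\lambda^4$, with future entries taken as zero, client $i$ starts stage $k+1$ in the next round.
>
> The output is the projection of $\bar x=\frac1T\sum_tx_t$ onto $\mathcal C$.
>
> *Safeguards:* (S1) A client in stage $\lambda$ replaces $\Delta_i^q$ by $0$. (S2) A client stops sending after it has submitted $\lambda^6$ vectors.

Step 2 has the form $w+\tau y=z$ with $\tau>0$ and $z$ known. It is solved by one proximal step, $w=\operatorname{prox}_{\tau f_i}(z)$.

**Theorem 1** (MMS model). For every power of two $T$ satisfying (1), Algorithm 2 is $(\epsilon,\delta)$-DP, has budget at most $C\lambda^8d$, and has excess risk at most $C\lambda^7/T$. If at most $n/2$ clients collude with the server, the privacy guarantee still holds for the others.

### B. Smaller Budgets and the Complete Trade-off

For budgets below $d$, SGD is already optimal. The next theorem is essentially known [2], [3], [6]. Appendix D gives a short proof in our model.

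**Theorem 2** (Small budgets). For every positive integer $T\le n^2\epsilon^2/(\lambda^3d)$, there is an $(\epsilon,\delta)$-DP MMS protocol with excess risk at most $C/\sqrt T$ and budget at most $C\lambda(\lambda+dT/n)$.

**Theorem 3** (Lower bound). Let $\mathcal C$ be the unit ball and $0<\alpha\le1/8$. Every protocol with excess risk at most $\alpha$, private or not, has budget $b\ge c\min\{d,\,d/(n\alpha^2)\}$.

Bassily, Smith and Thakurta [26] proved that, for $\delta=o(1/n)$, every $(\epsilon,\delta)$-DP algorithm has excess risk $\Omega(\min\{1,\sqrt d/(n\epsilon)\})$ on the unit ball. This holds even with a trusted server and unlimited communication. The following therefore covers all attainable accuracies, up to logarithmic factors.

**Corollary 1** (Optimal trade-off). Let $\mathcal C$ be the unit ball and $\lambda^{19}\sqrt d/(n\epsilon)\le\alpha\le1/8$. The smallest budget of an $(\epsilon,\delta)$-DP MMS protocol with excess risk at most $\alpha$ is
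$$\tilde\Theta\left(\left\lceil\min\left\{d,\ \frac d{n\alpha^2}\right\}\right\rceil\right).$$
In particular, excess risk $\tilde\Theta(\sqrt d/(n\epsilon))$ costs $\tilde\Theta(\lceil\min\{d,n\epsilon^2\}\rceil)$ bits per client.

*Proof.* Apply Theorem 1 with $T=\Theta(\lambda^7/\alpha)$, Theorem 2 with $T=\Theta(1/\alpha^2)$, and Theorem 3. ∎

**Remark 1** (Scope). Algorithm 2 takes $\tilde O(1/\alpha)$ rounds. In every round each client receives a vector and computes a proximal step, so the saving is in the uplink only. The powers of $\lambda$ are large and have not been optimized. The proof uses convexity of each $f_i$, and does not cover the smooth non-convex objectives also considered in [2].

## V. Proof Outlines

We outline the risk bound of Theorem 1. Privacy and communication are treated in Appendix C.

### A. A Norm for Trajectories

For sequences let $\langle u,v\rangle=\sum_t\langle u_t,v_t\rangle$, with norm $\|\cdot\|_2$. Set $P_{L+1}=0$ and $D_\ell=P_\ell-P_{\ell+1}$. The $D_\ell$ are mutually orthogonal projections that sum to the identity. Define the dual pair of norms
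$$\|v\|_H^2=\sum_{\ell=0}^L2^{-\ell}\|D_\ell v\|_2^2,\qquad\|v\|_*^2=\sum_{\ell=0}^L2^{\ell}\|D_\ell v\|_2^2.\tag{2}$$
The sequence $D_\ell v$ is constant on level-$\ell$ blocks, and $2^{-\ell}\|D_\ell v\|_2^2$ is the sum of the squared norms of its block values. Both $P_\ell$ and $I-P_\ell$ are contractions in these norms. We identify $x^*$ with a constant sequence, so $\|x^*\|_H\le1$.

Let $(Qv)_t=v_t-2v_{t-1}+v_{t-2}$.

**Lemma 3** (Operator bounds). For every sequence $v$ and time interval $J$:

(a) $\langle v,Rv\rangle\ge\frac12\|v\|_H^2$ and $\|Rv\|_*\le3\lambda^2\|v\|_H$.

(b) $\|Qv\|_*\le4\lambda\|v\|_H$.

(c) $\|\mathbf 1_Jv\|_*\le4\lambda\|v\|_*$.

### B. Putting Things Together

We analyze an *ideal run*, which has no safeguards and no reduction modulo $2^\lambda$. If no client submits a Gaussian vector to a query, the ideal run adds one. Appendix C couples it with the real run so that they differ with negligible probability.

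Let $s=\sum_iy_i$, and let $e=g-s$ be the estimation error. Define the *energy*
$$\mathcal E=n\|x\|_H^2+\sum_i\mathcal E_i,\qquad\mathcal E_i=\sum_k2^k\|y_i^k\|_H^2.$$
Its mean $\bar{\mathcal E}$ is finite, since the $y_i$ are bounded and $x$ is linear in the answers.

**Lemma 4** (Descent). In every ideal run,
$$nT\big(F(\bar x)-F(x^*)\big)+2\lambda\mathcal E\le C\lambda^7n-\langle e,x-x^*\rangle.$$

**Lemma 5** (Sampling error). In the ideal run, $\mathbb E\langle e,x^*\rangle=0$ and $|\mathbb E\langle e,x\rangle|\le\lambda\bar{\mathcal E}+C\lambda n$.

Taking expectations in Lemma 4 and using $F(\bar x)\ge F(x^*)$ gives
$$\mathbb EF(\bar x)-F(x^*)\le C\lambda^7/T,\qquad\bar{\mathcal E}\le C\lambda^6n.\tag{3}$$
The first inequality is the risk bound. The second will show that (S1) is almost never used.

## Appendix A. Properties of the Dyadic Operators

### A. Proof of Lemma 3

Let $V(v)$ be the maximum of $\big(\sum_j\|v_{t_j}-v_{t_{j-1}}\|_2^2\big)^{1/2}$ over increasing lists of times in $\{0,\dots,T+1\}$. We first show
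$$V(v)\le2\sqrt\lambda\,\|v\|_H,\qquad\|v\|_H\le\sqrt\lambda\,V(v).\tag{4}$$
An increasing list enters and leaves each block at most once. Hence $V(D_\ell v)\le2\cdot2^{-\ell/2}\|D_\ell v\|_2$. Summing over $\ell$ and applying Cauchy–Schwarz gives the first bound.

For $\ell<L$, the quantity $2^{-\ell}\|D_\ell v\|_2^2$ is half the sum of the squared distances between averages of sibling level-$\ell$ blocks. Choose a uniform time in each block. Jensen's inequality then bounds this quantity by $V(v)^2$. The term $\ell=L$ is at most $\max_t\|v_t\|_2^2\le V(v)^2$. This gives the second bound.

*Part (a).* Write $\bar v_J$ for the average over a block $J$, and $J'$ for the preceding block of the same level. The level-$\ell$ term of $\langle u,Rv\rangle$ is
$$2^{-\ell}\langle u,(I-P_\ell)v\rangle+\sum_{J\text{ of level }\ell}\langle\bar u_J,\bar v_J-\bar v_{J'}\rangle.\tag{5}$$
Take $u=v$. The first term is nonnegative, and for $\ell\ge1$ it is at least $2^{-\ell}\|D_{\ell-1}v\|_2^2$. The second is at least $\frac12\sum_J(\|\bar v_J\|_2^2-\|\bar v_{J'}\|_2^2)\ge0$, and for $\ell=L$ it equals $2^{-L}\|D_Lv\|_2^2$. Summing gives $\langle v,Rv\rangle\ge\frac12\|v\|_H^2$.

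For general $u$, the first term of (5) is at most $\|u\|_H\|v\|_H$, because $I-P_\ell=\sum_{m<\ell}D_m$. In the second, expand $P_\ell u=\sum_{m\ge\ell}D_mu$. On a level-$m$ block $(r,r+2^m]$, the sequence $D_mu$ is constant and the differences telescope to $(P_\ell v)_{r+2^m}-(P_\ell v)_r$. So the second term is at most
$$\sum_m2^{-m/2}\|D_mu\|_2\,V(P_\ell v)\le2\lambda\|u\|_H\|v\|_H.$$
Summing over $\ell$ and using duality gives the bound on $\|Rv\|_*$.

*Part (b).* Summation by parts gives $\langle u,Qv\rangle=\sum_{t=1}^T\langle u_t-u_{t+1},v_t-v_{t-1}\rangle\le V(u)V(v)$. Now use (4).

*Part (c).* An increasing list enters and leaves $J$ at most once, so $V(\mathbf 1_Ju)\le\sqrt3\,V(u)$. By (4), $\|\mathbf 1_Ju\|_H\le4\lambda\|u\|_H$. Multiplication by $\mathbf 1_J$ is self-adjoint, so the claim follows by duality. ∎

### B. Structure of the Queries

**Lemma 6.** Let $v$ be any sequence.

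(a) There are at most $\lambda$ full queries. Each $t$ lies in at most $\lambda$ lifetimes, and $\sum_{q:\,t\in N_q}\Delta^q(v)=v_t$.

(b) Let $q$ be sampled, with $N_q=(r,r+2^j]$. Let $t\in N_q$ and $0\le a\le L$. Both $\Delta^q(v)$ and $(P_{\max(a,j)}v)_t-\hat v_r$ have the form $\sum_{\ell=j}^{L-1}c_\ell(D_\ell v)_t$ with $|c_\ell|\le2$.

(c) $\sum_{q\text{ sampled}}\|\Delta^q(v)\|_2^2\le4\lambda^2\|v\|_H^2$.

*Proof.* (a) The full queries are the first fresh query and the anchor queries of rounds $1,2,4,\dots,T/2$. The anchor queries alive at time $t$ are those of the positive rounds in the chain $t-1,(t-1)^-,((t-1)^-)^-,\dots$. There are at most $L$ of them, and their differences telescope to $\hat v_{t-1}$.

(b) Suppose $1\le r'<T$ and $\operatorname{low}(r')=2^m$. The level-$m$ blocks on the two sides of $r'$ are siblings, so
$$\hat v_{r'}=\big((P_{m+1}-D_m)v\big)_t\quad\text{for }t\in(r',r'+2^m].\tag{6}$$
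Taking $r'=r$ proves the claim about $(P_{\max(a,j)}v)_t-\hat v_r$.

For a fresh query, put $2^m=\operatorname{low}(r)$. For an anchor query, put $2^m=\operatorname{low}(r^-)$, so that $m>j$ and $N_q\subseteq(r^-,r^-+2^m]$. In the two cases, (6) gives respectively
$$\Delta^q(v)=\Big(D_mv+\sum_{\ell=0}^mD_\ell v\Big)_t,\qquad\Delta^q(v)=\Big(D_mv-D_jv+\sum_{\ell=j+1}^mD_\ell v\Big)_t.\tag{7}$$

(c) Consider the value of $D_\ell v$ on a level-$\ell$ block $J$, where $\ell<L$. It occurs in (7) for a fresh query only if $N_q$ is the first point of $J$. It occurs for an anchor query only if $N_q$ is $J$ itself or the second level-$j$ block of $J$ for some $j<\ell$. So it occurs in at most $\ell+2\le\lambda$ queries. Each expression in (7) has at most $\lambda$ terms with coefficients at most $2$, and Cauchy–Schwarz finishes the proof. ∎

Part (a) implies
$$\sum_q|N_q|\le\lambda T,\qquad\sum_q\sigma_q^{-2}\le\lambda/\sigma^2.\tag{8}$$

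## Appendix B. Proofs of Lemma 4 and Lemma 5

Let $\rho_i=x-w_i$, and let $I_{i,k}$ be stage $k$ of client $i$. The updates of Algorithm 2 say that
$$\rho_i=Qx+\beta\sum_k2^k\mathbf 1_{I_{i,k}}Ry_i^k,\qquad s=-n\beta Rx-e.\tag{9}$$
With $S_i=\sum_k2^k\|y_i^k\|_H$, Lemma 3 gives
$$\|\rho_i\|_*\le4\lambda\|x\|_H+C\lambda^4S_i.\tag{10}$$
We claim that
$$\|y_i\|_H^2\le2\mathcal E_i,\qquad S_i\le\sqrt{\mathcal E_i}+2\mathcal E_i/\lambda^4,\qquad\|y_i\|_HS_i\le32\lambda\mathcal E_i.\tag{11}$$
The first bound is Cauchy–Schwarz. For the others, let $K\le\lambda$ be the last nonempty stage. A new entry changes $\|y_i^k\|_H$ by at most $2$. Hence $\|y_i^k\|_H\in[\lambda^4,2\lambda^4]$ for $k<K$.

If $K=0$, then $S_i=\sqrt{\mathcal E_i}$. Otherwise $\mathcal E_i\ge2^{K-1}\lambda^8$, and $S_i\le(2^{K+1}\mathcal E_i)^{1/2}\le2\mathcal E_i/\lambda^4$.

For the last bound let $M=\max_k\|y_i^k\|_H$. Stage $K$ or stage $K-1$ has norm at least $M/2$, so $\mathcal E_i\ge2^{K-3}M^2$. Also $\|y_i\|_HS_i\le(\lambda+1)2^{K+1}M^2$. This proves (11).

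From (10) and (11) we obtain
$$\sum_i\|y_i\|_H\|x\|_H\le\mathcal E,\qquad\sum_i\|y_i\|_H\|\rho_i\|_*\le C\lambda^5\mathcal E.\tag{12}$$

### A. Proof of Lemma 4

Bars denote averages over all rounds. We have $f_i(\bar x)\le f_i(\bar w_i)+2\|\bar\rho_i\|_2$. The term $\ell=L$ of (2) shows that $T\|\bar\rho_i\|_2\le\|\rho_i\|_*$. Convexity gives $T(f_i(\bar w_i)-f_i(x^*))\le\langle y_i,w_i-x^*\rangle$. Summing over $i$,
$$nT\big(F(\bar x)-F(x^*)\big)\le\langle s,x-x^*\rangle-\sum_i\langle y_i,\rho_i\rangle+2\sum_i\|\rho_i\|_*.$$
By Lemma 3 and (9)–(12), with $\beta=16\lambda$,
$$\begin{aligned}
\langle s,x-x^*\rangle&\le-8\lambda n\|x\|_H^2+C\lambda^3n\|x\|_H-\langle e,x-x^*\rangle,\\
-\sum_i\langle y_i,\rho_i\rangle&\le4\lambda\mathcal E-8\lambda\sum_i\mathcal E_i,\\
2\sum_i\|\rho_i\|_*&\le C\lambda^4\sqrt{n\mathcal E}+C\mathcal E.
\end{aligned}$$
The sum is at most $-(4\lambda-C)\mathcal E+C\lambda^4\sqrt{n\mathcal E}-\langle e,x-x^*\rangle$. The middle term is at most $\lambda\mathcal E+C\lambda^7n$, and the lemma follows because $\lambda$ is large. ∎

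### B. Proof of Lemma 5

We bound the larger quantity
$$Z=\max_{0\le a\le L}|\mathbb E\langle e,P_ax\rangle|,$$
which suffices since $P_0=I$.

Order the queries by round, with the fresh query first. The *past* of a query consists of all randomness of earlier queries. If $N_q=(r,r+2^j]$, then the past determines every $\Delta_i^q$ and also $\hat x_r$. By Lemma 6(a), $e=\sum_q\mathbf 1_{N_q}e_q$, where
$$e_q=A_q-\sum_i\Delta_i^q=\nu_q+\sum_i\Big(\frac{\xi_i^q}{p_i^q}-1\Big)\Delta_i^q.$$
Here $\nu_q$ collects the Gaussian vectors and rounding errors, and terms with $p_i^q=0$ are omitted. Every term has mean zero given the past. Hence $\mathbb E\langle e,x^*\rangle=0$.

**Step 1: Gaussian and rounding noise.** Let $\nu=\sum_q\mathbf 1_{N_q}\nu_q$. We have $\mathbb E\|\nu_q\|_2^2\le C\lambda d\sigma_q^2$.

Each lifetime $N$ is a block of some level $j$. So $D_\ell\mathbf 1_N=0$ for $\ell<j$, and $\|D_\ell\mathbf 1_N\|_2^2\le\|P_\ell\mathbf 1_N\|_2^2=|N|^22^{-\ell}$ for $\ell\ge j$. Thus $\|\mathbf 1_N\|_*^2\le\lambda|N|^2$. The $\nu_q$ are martingale differences, so (8) and (1) give
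$$\mathbb E\|\nu\|_*^2\le C\lambda^2d\sum_q|N_q|^2\sigma_q^2\le C\lambda^3d\sigma^2T^2\le C\lambda n^2.$$
Consequently
$$|\mathbb E\langle\nu,P_ax\rangle|\le C\sqrt{\lambda n\bar{\mathcal E}}.\tag{13}$$

**Step 2: The noise hides each report.** Fix a sampled query $q$ and a client $i$, and drop these indices from $\xi$ and $p$. Let $Y$ be a square-integrable real function of the answers to all queries. We claim that
$$\big|\mathbb E[(\xi/p-1)Y]\big|\le6\theta\sqrt\lambda\;\mathbb E|Y|+2e^{-\lambda/8}\sqrt{\mathbb EY^2}.\tag{14}$$
Let $z$ be the rounded value of $\Delta_i^q/p$, drawn whether or not it is sent. Then $\|z\|_2\le\theta\sigma_q+1\le2\theta\sigma_q$. Let $G$ be one of the Gaussian vectors of query $q$. Condition on the past, on $z$, and on all randomness of this query other than $\xi$, $G$ and the rounding of $G$.

Rounding commutes in distribution with translation by a grid vector. The rest of the run depends on this query only through $A_q$. Therefore $Y$ is distributed as a fixed randomized function of $G+\xi z$.

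Let $\mathbb E_0,\mathbb E_1$ denote the conditional expectations given $\xi=0,1$. The conditional mean of $(\xi/p-1)Y$ is
$$(1-p)(\mathbb E_1Y-\mathbb E_0Y)=(1-p)\,\mathbb E_0[(W-1)Y].$$
Here $W=e^{u\zeta-u^2/2}$ is the Gaussian likelihood ratio, $u=\|z\|_2/\sigma_q\le2\theta$, and $\zeta$ is standard normal under $\mathbb E_0$.

If $|\zeta|\le\sqrt\lambda$, then $|W-1|\le6\theta\sqrt\lambda$. Also $\mathbb E_0(W-1)^4\le e^{6u^2}+1\le3$ and $\Pr[|\zeta|>\sqrt\lambda]\le2e^{-\lambda/2}$. So $(W-1)\mathbf 1\{|\zeta|>\sqrt\lambda\}$ has $L^2$ norm at most $2e^{-\lambda/8}$. Finally, $(1-p)\mathbb E_0|Y|$ and $(1-p)\mathbb E_0Y^2$ are at most the conditional means of $|Y|$ and $Y^2$. Applying Cauchy–Schwarz and averaging over the conditioning proves (14).

We now apply (14). For $N_q=(r,r+2^j]$ write $j_q=j$, and put $X_q=(P_{\max(a,j)}x)_t-\hat x_r$ for any $t\in N_q$. The first term is the average of $P_ax$ over $N_q$, and the second is determined by the past. Hence
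$$\mathbb E\langle e-\nu,P_ax\rangle=\sum_{q\text{ sampled}}|N_q|\sum_i\mathbb E\Big[\Big(\frac{\xi_i^q}{p_i^q}-1\Big)\langle\Delta_i^q,X_q\rangle\Big].$$
Define
$$\Lambda=\sum_i\ \sum_{q\text{ sampled}}\ \sum_{m=j_q}^{L-1}\ \sum_{t\in N_q}\big|\langle\Delta_i^q,(D_mx)_t\rangle\big|.$$
By Lemma 6(b), $\sum_{q,i}|N_q|\,|\langle\Delta_i^q,X_q\rangle|\le2\Lambda$ and $\|X_q\|_2\le2\sqrt\lambda\|x\|_H$. By (8), the tail terms of (14) sum to at most
$$16\lambda^{3/2}Te^{-\lambda/8}\,n\sqrt{\mathbb E\|x\|_H^2}\le\sqrt{n\bar{\mathcal E}}.$$
Together with (13), this gives
$$Z\le C\sqrt{\lambda n\bar{\mathcal E}}+12\theta\sqrt\lambda\;\mathbb E\Lambda.\tag{15}$$

**Step 3: Convexity removes the absolute values.** In the $i$-th summand of $\Lambda$, substitute $x=w_i+\rho_i$. This gives $\Lambda\le\Lambda_w+\Lambda_\rho$, where $\Lambda_w$ and $\Lambda_\rho$ have $w_i$ and $\rho_i$ in place of $x$.

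For $\Lambda_\rho$, fix $i$ and $m$. Only queries with $|N_q|\le2^m$ occur. By Cauchy–Schwarz and Lemma 6(a),(c), their contribution is at most
$$\big(2^m\cdot4\lambda^2\|y_i\|_H^2\big)^{1/2}\big(\lambda\|D_m\rho_i\|_2^2\big)^{1/2}.$$
Summing over $m$ and $i$, and using (12),
$$\Lambda_\rho\le2\lambda^2\sum_i\|y_i\|_H\|\rho_i\|_*\le C\lambda^7\mathcal E.\tag{16}$$

For $\Lambda_w$, fix a client and drop its index. Define the scalar sequences $\phi_t=f(w_t)$ and $\psi_t=\langle y_t,w_t\rangle-f(w_t)$. Since $y_{t'}\in\partial f(w_{t'})$,
$$\phi_{t''}+\psi_{t'}-\langle y_{t'},w_{t''}\rangle\ge0\qquad\text{for all }t',t''\in\{1,\dots,T\}.$$
Average $t'$ over the level-$\ell$ block of $t$, and $t''$ over its level-$m$ block. For $0\le\ell,m\le L$ we obtain
$$B_{\ell,m}(t):=(P_m\phi)_t+(P_\ell\psi)_t-\langle(P_\ell y)_t,(P_mw)_t\rangle\ge0.$$
Averaging preserves sums, and $P_\ell P_m=P_{\max(\ell,m)}$. Hence
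$$\sum_tB_{\ell,m}(t)=\langle y,(I-P_{\max(\ell,m)})w\rangle.$$
For $\ell,m<L$, the terms in $\phi$ and $\psi$ cancel in the identity
$$\langle(D_\ell y)_t,(D_mw)_t\rangle=\big(B_{\ell+1,m}+B_{\ell,m+1}-B_{\ell,m}-B_{\ell+1,m+1}\big)(t).$$
The absolute value of the left side is therefore at most the sum of these four nonnegative terms.

Expand each $\Delta_i^q$ by Lemma 6(b), and recall that each $t$ lies in at most $\lambda$ lifetimes. This gives
$$\Lambda_w\le8\lambda\sum_{\ell,m=0}^L\Gamma_{\max(\ell,m)},\qquad\Gamma_a:=\sum_i\langle y_i,(I-P_a)w_i\rangle.\tag{17}$$
There are no absolute values in $\Gamma_a$, so the sum over clients can be taken inside. By (9), Lemma 3(a) and (12),
$$\Gamma_a=\langle s,(I-P_a)x\rangle-\sum_i\langle(I-P_a)y_i,\rho_i\rangle\le C\lambda^5\mathcal E-\langle e,(I-P_a)x\rangle.$$
Thus $\mathbb E\Gamma_a\le C\lambda^5\bar{\mathcal E}+2Z$. With (16) and (17),
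$$\mathbb E\Lambda\le C\lambda^8\bar{\mathcal E}+16\lambda^3Z.$$

**Step 4: Conclusion.** Substitute this into (15), with $\theta=\lambda^{-8}$:
$$Z\le C\sqrt{\lambda n\bar{\mathcal E}}+C\sqrt\lambda\,\bar{\mathcal E}+192\lambda^{-9/2}Z.$$
Since $Z$ is finite and $\lambda$ is large, $Z\le\lambda\bar{\mathcal E}+C\lambda n$. ∎

## Appendix C. Proof of Theorem 1

### A. Communication Bound

A submitted vector consists of $10\lambda d$ messages of $O(\lambda)$ bits, labels included. By (S2), the budget is at most $C\lambda^8d$.

We next show that (S2) is triggered with negligible probability, whatever the server broadcasts. Let $y_i'=\sum_{k<\lambda}y_i^k$, so that $\|y_i'\|_H\le2\lambda^5$. Before stage $\lambda$ the client's differences equal $\Delta^q(y_i')$, and afterwards they are zero by (S1). By Cauchy–Schwarz, Lemma 6(c) and (8), every execution satisfies
$$\sum_{q\text{ sampled}}p_i^q\le\frac1\theta\cdot2\lambda\|y_i'\|_H\cdot\frac{\sqrt\lambda}\sigma\le\lambda^5.$$
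There are at most $\lambda$ full queries. The client's Poisson counts have total mean at most $4\lambda T/n\le4\lambda$.

Without (S2), the number $U$ of vectors that the client submits is thus a sum of conditionally Bernoulli or Poisson variables whose conditional means sum to at most $2\lambda^5$. Therefore $\mathbb Ee^U\le\exp(2(e-1)\lambda^5)$, and $\Pr[U\ge\lambda^6]$ is negligible. A union bound covers all clients.

### B. Privacy

By the preceding bound, we may remove (S2) at a negligible cost in $\delta$. It suffices to consider the multisets of messages from non-colluding clients. Fix such a client $i$, two possible losses for it, a query $q$, and the broadcasts so far. The differences of all non-colluding clients are then determined, and only that of client $i$ depends on which loss it holds.

Except with negligible probability, these clients submit at least one Gaussian vector $G$ and at most $2^\lambda$ vectors in all. The number $M$ of zero vectors that they submit in step 2 is Poisson with mean $\lambda'\ge\lambda/2$.

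By Lemma 2, the messages reveal only the number of vectors and their sum, up to negligible total variation distance. So, up to that distance, they are a randomized function of
$$(G+\xi z,\ M+\xi),$$
where $z$ is client $i$'s rounded vector. This function is the same for both losses.

*Sampled queries.* Let $\mu_0$ and $\mu_1$ be the laws of this pair given $\xi=0$ and $\xi=1$. The law $\mu_0$ does not depend on the loss. Fix $z$ and take $\xi=1$. The Gaussian likelihood ratio is at most $2$ except with negligible probability, since $\|z\|_2\le2\theta\sigma_q$. The same holds for the Poisson likelihood ratio $(M+1)/\lambda'$.

Hence $\mu_1(S)\le4\mu_0(S)+\delta_0$ for every event $S$, with $\delta_0$ negligible. Let $\bar p=4/(\theta\sigma_q)\le1/2$. For either loss, $p\le\bar p$, and the law $\mu=(1-p)\mu_0+p\mu_1$ satisfies
$$(1-\bar p)\mu_0(S)\le\mu(S)\le(1+3\bar p)\mu_0(S)+\delta_0.$$
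So the query is $(\epsilon_q,\delta_q)$-DP with $\epsilon_q=5\bar p=20/(\theta\sigma_q)$ and negligible $\delta_q$.

*Full queries.* Here $\xi=1$ for both losses, and the two values of $z$ differ by at most $10$. Except with negligible probability, the Gaussian privacy loss is at most $20\sqrt\lambda/\sigma_q$. This is at most the same $\epsilon_q$.

By (8), $\sum_q\epsilon_q^2\le400\lambda/(\theta\sigma)^2=400\epsilon^2/\lambda^3$. Lemma 1(a) with $\delta'=\delta/2$ proves $(\epsilon,\delta)$-DP.

### C. Excess Risk

Run the real and ideal protocols with the same randomness. They agree until one of the following events occurs.

1. A client reaches stage $\lambda$. Then $\mathcal E\ge2^{\lambda-1}$ in the ideal run. This has negligible probability by (3) and Markov's inequality.
2. Safeguard (S2) is triggered. This has negligible probability by Part A.
3. A query receives no Gaussian vector. This has probability at most $2Te^{-\lambda}$.
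4. A sum wraps around modulo $2^\lambda$. By (1), $\sigma_q\le n^{3/2}$. Except with negligible probability, every sum measured in units of $\eta$ is therefore at most a fixed polynomial in $n,d,\lambda$, which is less than $2^{\lambda-1}$.

Projection onto $\mathcal C$ does not increase $F$, and $F$ varies by at most $2$ on $\mathcal C$. So the real excess risk exceeds the bound in (3) by a negligible amount, and is at most $C\lambda^7/T$. ∎

## Appendix D. Proofs of Theorem 2 and Theorem 3

### A. Proof of Theorem 2

The server runs $T$ steps of projected SGD. In each round, client $i$ computes a subgradient $h_i$ at the broadcast point, with $\|h_i\|_2\le2$. For each coordinate $j$ and each sign, it independently sends
$$\mathrm{Poisson}\Big(\big(1+\sqrt d\,\max\{\pm h_{ij},0\}\big)/n\Big)$$
copies of the message $(j,\pm)$, labeled with the round.

*Excess risk.* Let $M_{j\pm}$ be the total counts. The vector with coordinates $(M_{j+}-M_{j-})/\sqrt d$ has mean $\frac1n\sum_ih_i$. Its variance is $\frac1d\big(2d+\frac{\sqrt d}n\sum_i\|h_i\|_1\big)\le4$. The standard bound for averaged projected SGD with step size $1/\sqrt T$ gives excess risk at most $C/\sqrt T$.

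*Communication.* A client's expected number of messages in a round is at most $4d/n$. Let it stop after $8dT/n+\lambda$ messages. The exponential moment bound of Appendix C shows that this happens with negligible probability. Each message has $O(\lambda)$ bits.

*Privacy.* Without the cap, the counts of a round are independent Poisson variables with means at least $1$. For neighboring inputs, the vectors of means differ by at most $u=4\sqrt d/n$ in Euclidean norm. Let $\gamma=\lambda/\epsilon$. The assumption on $T$ gives $\gamma u\le1$.

For means $m'\ge1$ and $m=m'(1+z)$ with $|z|\le u$, Taylor's theorem bounds the Rényi divergence of order $\gamma$:
$$\frac{m'\big((1+z)^\gamma-1-\gamma z\big)}{\gamma-1}\le\frac e2\,\gamma m'z^2\le2\gamma(m-m')^2.$$
The total over all counts and rounds is at most $2\gamma u^2T\le32\epsilon/\lambda^2$. Lemma 1(b) with $\delta'=\delta/2$ completes the proof. ∎

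### B. Proof of Theorem 3

We use the standard information argument for distributed mean estimation. Let $m=\min\{n,\lfloor1/(64\alpha^2)\rfloor\}$. Draw $z_1,\dots,z_m$ independently and uniformly from $\{\pm1/\sqrt d\}^d$, and let $\bar z$ be their mean. For each $k$, give the loss $-\langle z_k,x\rangle$ to its own group of $\lfloor n/m\rfloor$ clients. Give the remaining clients the zero loss.

At least half of the clients belong to a group, so
$$F(x)-F(x^*)\ge\tfrac12\big(\|\bar z\|_2-\langle\bar z,x\rangle\big)\qquad\text{for }x\in\mathcal C.$$
Since $\mathbb E\|\bar z\|_2^2=1/m$ and $\mathbb E\|\bar z\|_2^4\le3/m^2$, Hölder's inequality gives $\mathbb E\|\bar z\|_2\ge1/\sqrt{3m}$.

Let $\Pi$ consist of each client's list of messages, together with all public, server and shuffler randomness. There are at most $4^b$ lists of nonempty strings with total length at most $b$. So the mutual information $I$ between $(z_1,\dots,z_m)$ and $\Pi$ is at most $2nb$ nats.

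The probability of a transcript factors over clients. Hence the $z_k$ remain independent given $\Pi$, and the vectors $\mathbb E[z_k\mid\Pi]$ are uncorrelated. Pinsker's inequality for each of the $md$ independent signs, with superadditivity of information, gives
$$\mathbb E\big\|\mathbb E[\bar z\mid\Pi]\big\|_2^2=\frac1{m^2}\sum_k\mathbb E\big\|\mathbb E[z_k\mid\Pi]\big\|_2^2\le\frac{2I}{m^2d}.$$

Suppose $b\le md/(64n)$. The output is determined by $\Pi$, so $\mathbb E\langle\bar z,x_{\rm out}\rangle\le1/(4\sqrt m)$. The excess risk is then at least
$$\frac12\Big(\frac1{\sqrt3}-\frac14\Big)\frac1{\sqrt m}>\frac1{8\sqrt m}\ge\alpha,$$
a contradiction. Therefore $b>md/(64n)\ge c\min\{d,\,d/(n\alpha^2)\}$. ∎
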